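# Time-consistent Pessimism for Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellman-consistent pessimism certifies a policy at the initial state only. The agent must then keep to its plan, even after reaching states from which a well-covered policy does much better. We ask whether this commitment is necessary, and call a policy *time-consistent* if no policy covered by the data can improve on it by taking over at a stopping time. The answer depends on which policies the value class represents.

Under Bellman completeness for greedy and softmax policies, time consistency is unattainable. With nine linear features, two actions and concentrability 6, every learner loses a constant fraction of the value range at every sample size. In particular, the guarantee that bonuses give in linear MDPs, one policy for all initial states, fails for every algorithm under linear Bellman completeness.

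If realizability and completeness hold for all stationary policies, time consistency is attainable with an arbitrary class $\mathcal F$. We learn a stationary policy against which every deviation with concentrability $C$ gains $\widetilde O(C(\log|\mathcal F|/n)^{1/4})$, up to horizon factors. The method needs no pointwise confidence intervals, eluder dimension or density estimate. An oracle-efficient variant attains the rate $n^{-1/5}$.

## 1 Introduction

An offline reinforcement learning (RL) agent learns from a fixed dataset. When the data cover only part of the environment, the usual goal is to match every policy that they do cover. Optimal policies of a Markov decision process have a further property, Bellman's principle of optimality: they remain optimal from every state they reach. This property matters whenever a policy is audited in mid-episode, resumed after an interruption, or called by another controller.

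The two main forms of pessimism treat it differently. Bonus-based methods subtract a confidence width at every state-action pair, and in linear MDPs they return one policy with a guarantee from every state [Jin et al., 2021]. Their nonlinear extensions need pointwise control of the estimation error [Di et al., 2024], or density estimates and truncated backups [Liu et al., 2020].

Xie et al. [2021] avoid these requirements by being pessimistic only at the initial state, over the functions that fit the Bellman equations. This and related ideas underlie much of the later theory [Zanette et al., 2021; Uehara and Sun, 2022; Cheng et al., 2022; Zhu et al., 2023; Nguyen-Tang and Arora, 2023; Golowich and Moitra, 2024; Li et al., 2026]. These guarantees concern a single initial distribution. They allow a plan whose risks cancel on average, although the agent would reject some of those risks on meeting them. Such conflicts are familiar in economics [Strotz, 1955], and robust control excludes them by assuming a product structure on the uncertainty [Iyengar, 2005]. Confidence sets built from a general function class have no such structure.

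We study whether this loss of Bellman's principle is a flaw of the algorithms or a limit on what can be learned. We prove three results.

- **Impossibility (Theorem 2).** Under the linear assumptions of Xie et al. [2021], no learner is time-consistent, even with trajectory data and history-dependent policies. They observed that bonuses come without guarantees in this setting. We show that no algorithm can recover the guarantee that bonuses provide.
- **Learnability (Theorem 1).** If the same two assumptions hold for all stationary policies, a time-consistent stationary policy can be learned with any finite function class. We are not aware of an earlier result of this kind under single-policy coverage alone.
- **An oracle-efficient algorithm (Theorem 3).** A monotone descent on a value function gives time consistency at rate $n^{-1/5}$. This is the rate that Xie et al. prove for their practical algorithm, PSPI, at one initial state.

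Both algorithms rest on one observation. A concave combination of Bellman-consistent critics, taken state by state, still satisfies the Bellman *inequality* needed to compete with covered policies. The combination therefore never has to be backed up by regression, and it can be adjusted at each state separately.

## 2 Preliminaries

**Markov Decision Processes.** An MDP $(\mathcal S,\mathcal A,P,R,\gamma,s_0)$ has finite but arbitrarily large state and action spaces, with $|\mathcal A|\ge2$ and rewards in $[0,R_{\max}]$. Let $H=1/(1-\gamma)$ and $V_{\max}=HR_{\max}$. We write $x_+=\max(x,0)$, $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$ and $(PU)(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}U(s')$.

A stationary policy $\pi$ has value functions $Q^\pi,V^\pi$ and Bellman operator $\mathcal T^\pi f=R+\gamma P[f(\cdot,\pi)]$. From an initial distribution $\rho$, it has return $J_\rho(\pi)$ and normalized discounted occupancy $d^\pi_\rho$. We write $J$ for the return from $s_0$. For every $U:\mathcal S\to\mathbb R$, telescoping gives

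$$J_\rho(\pi)-\mathbb E_\rho[U]=H\,\mathbb E_{d^\pi_\rho}[R+\gamma PU-U].\tag{1}$$

**Offline RL.** The dataset $\mathcal D$ contains $n$ independent tuples $(s,a,r,s')$, where $(s,a)\sim\mu$, $r=R(s,a)$ and $s'\sim P(\cdot|s,a)$. The distribution $\mu$ is unknown, and $\mu_{\mathcal S}$ is its state marginal. We use $\|\cdot\|_{2,\mu}$ and $\|\cdot\|_{2,\mathcal D}$ for the population and empirical $L_2$ norms.

**Function Approximation.** The learner has a class $\mathcal F\subset(\mathcal S\times\mathcal A\to[0,V_{\max}])$, which is finite in our upper bounds. We state the two usual assumptions for a policy class $\Pi$. Realizability is measured in the supremum norm because episodes may be entered anywhere.

**Assumption 1 (Realizability).** For each $\pi\in\Pi$, some $f_\pi\in\mathcal F$ has $\|f_\pi-Q^\pi\|_\infty^2\le\varepsilon_{\mathcal F}$.

**Assumption 2 (Completeness).** For each $\pi\in\Pi$ and $f\in\mathcal F$, some $g\in\mathcal F$ has $\|g-\mathcal T^\pi f\|_{2,\mu}^2\le\varepsilon_{\mathcal F,\mathcal F}$.

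Following Antos et al. [2008] and Xie et al. [2021], define

$$\mathcal L(g,f,\pi;\mathcal D)=\frac1{|\mathcal D|}\sum_{\mathcal D}\big(g(s,a)-r-\gamma f(s',\pi)\big)^2,\qquad \hat g_{f,\pi}\in\arg\min_{g\in\mathcal F}\mathcal L(g,f,\pi;\mathcal D).$$

The estimated Bellman error is $\mathcal E(f,\pi;\mathcal D)=\mathcal L(f,f,\pi;\mathcal D)-\mathcal L(\hat g_{f,\pi},f,\pi;\mathcal D)\ge0$.

**Distribution shift.** We use the transfer coefficient of Xie et al. [2021], with $0/0=0$:

$$\mathscr C(\nu;\mu,\mathcal F,\pi)=\max_{f\in\mathcal F}\frac{\|f-\mathcal T^\pi f\|_{2,\nu}^2}{\|f-\mathcal T^\pi f\|_{2,\mu}^2}\le\|\nu/\mu\|_\infty .$$

Since the first step carries weight $1-\gamma$, we also have $\|\rho/\mu_{\mathcal S}\|_\infty\le H\|d^\pi_\rho/\mu\|_\infty$.

**Time consistency.** Let $\hat\pi$ be any policy, possibly with memory.

**Definition 1.** A *deviation* $(\tau,\pi)$ follows $\hat\pi$ from $s_0$ until a stopping time $\tau\in\{0,1,\dots,\infty\}$, and follows the stationary policy $\pi$ from state $s_\tau$ on. Its *gain* is its return minus $J(\hat\pi)$. It is *$C$-covered* if

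$$(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(\tau\le t,\ s_t=s,\ a_t=a)\le C\mu(s,a)\quad\text{for all }(s,a).$$

We write $\mathrm{Dev}_C(\hat\pi)$ for the supremum of the gains of $C$-covered deviations.

Deviations with $\tau=0$ are the usual covered comparators. For general $\tau$, only the part of the trajectory after the handover has to be covered.

Suppose that $\hat\pi$ is stationary. Let $m=\mathbb E[\gamma^\tau]$ and $\rho(s)=\mathbb E[\gamma^\tau\mathbf 1\{s_\tau=s\}]/m$. The gain is then $m(J_\rho(\pi)-J_\rho(\hat\pi))$, and the occupancy in Definition 1 is $m\,d_\rho^\pi$. Therefore

$$J_\rho(\pi)-J_\rho(\hat\pi)\le\epsilon\,\|d^\pi_\rho/\mu\|_\infty\ \text{ for all }\rho,\pi\quad\Longrightarrow\quad\mathrm{Dev}_C(\hat\pi)\le C\epsilon\ \text{ for all }C.\tag{2}$$

## 3 Information-Theoretic Results with Time-consistent Pessimism

Two natural approaches fail. Maximizing a pessimistic value averaged over $\mu_{\mathcal S}$ lets gains at some states hide losses at others. Taking the smallest plausible value at every pair is too conservative: if $\mathcal F$ contains, for each pair, a copy of the truth altered to zero at that pair, then the minimum can vanish everywhere outside the dataset. We use a smoothed minimum over a random ensemble of critics.

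**Our algorithm.** For an ensemble $\mathbf f=(f_1,\dots,f_M)\in\mathcal F^M$ and a penalty $\alpha>0$, let

$$\ell_{\mathbf f}(s)=\max_{x\in[0,V_{\max}],\,a\in\mathcal A}\Big\{x-\frac\alpha M\sum_{j=1}^M\big(x-f_j(s,a)\big)_+^2\Big\}\in[0,V_{\max}].\tag{3}$$

Let $(x_{\mathbf f}(s),a_{\mathbf f}(s))$ be the maximizer under a fixed tie-breaking rule, and let $\pi_{\mathbf f}$ be the policy that plays $a_{\mathbf f}(s)$.

A distribution $\lambda\in\Delta(\mathcal F)$ defines a stationary policy $\pi_\lambda$: at each step, draw a fresh ensemble $\mathbf f\sim\lambda^{\otimes M}$ and play $a_{\mathbf f}(s)$. We give each $f\in\mathcal F$ two scores:

$$\hat h_\lambda(f)=\mathbb E_{\mathbf f}\,\frac1n\sum_{s\in\mathcal D}\big(\ell_{\mathbf f}(s)-f(s,a_{\mathbf f}(s))\big)_+,\qquad \hat B_\lambda(f)=\big\|f-\mathbb E_{\mathbf f}\,\hat g_{f,\pi_{\mathbf f}}\big\|_{2,\mathcal D}^2 .$$

The first measures how far $f$ falls below the ensemble's claimed value. The second estimates the Bellman error of $f$ under $\pi_\lambda$. The algorithm returns $\hat\pi=\pi_\lambda$ for any $\lambda$ such that

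$$\operatorname{supp}(\lambda)\subseteq\arg\max_{f\in\mathcal F}\big\{\hat h_\lambda(f)-\kappa\hat B_\lambda(f)\big\}.\tag{4}$$

Both scores are polynomials in $\lambda$, so a solution exists by Kakutani's fixed-point theorem.

**Theoretical analysis.** Let $\iota=\log(6|\mathcal F|/\delta)$ and

$$\varepsilon=V_{\max}^2\log(n|\mathcal A|)\sqrt{\iota/n}+\varepsilon_{\mathcal F}+\varepsilon_{\mathcal F,\mathcal F}.$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold for all stationary policies. Take $M=\lceil\sqrt{n/\iota}\,\rceil$, $\alpha=1/\sqrt{H\varepsilon}$ and $\kappa=1/(\alpha\varepsilon)$. With probability at least $1-\delta$, simultaneously for every $\rho\in\Delta(\mathcal S)$ and every stationary $\pi$,*

$$J_\rho(\pi)-J_\rho(\hat\pi)\le O\Big(\sqrt{H\varepsilon}\,\big[H+H\,\mathscr C(d^\pi_\rho;\mu,\mathcal F,\hat\pi)+\|\rho/\mu_{\mathcal S}\|_\infty\big]\Big).$$

*Consequently, $\mathrm{Dev}_C(\hat\pi)\le O(CH^{3/2}\sqrt\varepsilon)$ for every $C$.*

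The algorithm uses neither $C$ nor $s_0$. As in Xie et al. [2021], it needs upper bounds on the approximation errors. The proof uses completeness only for the policies $\pi_{\mathbf f}$, and realizability only for the policies $\pi_\lambda$.

**When the assumptions hold.** Consider a rank-$d$ MDP with the usual normalization, whose feature map is an unknown member of a finite class $\Phi$. Every backup is linear in the true features. A net of the clipped linear functions over all maps in $\Phi$ therefore satisfies both assumptions, with errors $O(V_{\max}^2/n)$ and $\log|\mathcal F|=O(\log|\Phi|+d\log(dn))$.

**Safe Policy Improvement.** The usual guarantee relative to the behavior policy holds on average over initial states. Theorem 1 gives one in which improvements cannot offset harm.

**Corollary 1.** *Under the conditions of Theorem 1, if $\mu=d^{\pi_b}_{\rho_b}$ for a stationary policy $\pi_b$, then $\mathbb E_{\rho_b}[(V^{\pi_b}-V^{\hat\pi})_+]\le O(H^{3/2}\sqrt\varepsilon)$.*

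To see this, let $E=\{V^{\pi_b}>V^{\hat\pi}\}$ and apply Theorem 1 to $\rho=\rho_b(\cdot|E)$, for which $d_\rho^{\pi_b}\le\mu/\rho_b(E)$.

**Comparison with earlier work.** The all-states guarantee of Di et al. [2024] assumes that $\mathcal F$ contains the backups of all bounded functions and that the data have uniform coverage. Their bound involves a pointwise divergence. Theorem 1 needs none of these, but has a slower rate.

The maximization over $x$ in (3) is an optimized certainty equivalent [Ben-Tal and Teboulle, 2007], closely related to monotone mean-variance preferences [Maccheroni et al., 2009]. Training critics separately and combining them only to choose actions was proposed by Ghasemipour et al. [2022], who support it with a wide-network calculation and experiments. Our additions are the selection rule (4) and its analysis.

*Proof sketch of Theorem 1.* Let $U=\mathbb E_{\mathbf f}\ell_{\mathbf f}$.

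1. For every action, $U\ge R+\gamma PU$ up to the ensemble's mean squared Bellman error. By (1), $U$ nearly dominates the return of every covered policy from every $\rho$.
2. A random member of $\lambda$ falls below the claimed value by only $O(1/\alpha)$ on average.
3. By (4), the same bound holds for every Bellman-consistent function, including $Q^{\hat\pi}$, and the members of $\lambda$ have small average Bellman error.

Thus $\mathbb E_{\mu_{\mathcal S}}(U-V^{\hat\pi})_+$ is small. This quantity is nonnegative state by state, so the bound transfers to $\rho$. Appendix B.1 gives the details.

### 3.1 Results for Linear Function Approximation

Theorem 1 assumes realizability for more policies than the analyses of Xie et al. [2021] do. We now show that their assumptions do not suffice. For features $\phi$, let $\mathcal F_\phi$ be the set of linear functions of $\phi$ with values in $[0,V_{\max}]$. A *softmax policy* has the form $\pi(a|s)\propto\exp(\phi(s,a)^\top w)$, with $w$ arbitrary.

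**Theorem 2.** *Fix $\gamma\in[3/4,1)$, $p\in(0,1]$ and $n\ge1$. There is a family of problems with $O(n^2)$ states, two actions and common features $\phi\in\mathbb R^9$, each with the following properties.*

1. *At all state-action pairs, $\mathcal F_\phi$ is exactly closed under the Bellman optimality operator and under $\mathcal T^\pi$ for every softmax policy. It contains $Q^\star$ and these policies' $Q$-functions.*
2. *For the class of all stationary policies, Assumptions 1 and 2 hold with $\varepsilon_{\mathcal F}=p^2V_{\max}^2$ and $\varepsilon_{\mathcal F,\mathcal F}=0$.*
3. *The distribution $\mu$ is the occupancy of a stationary behavior policy.*

*Consider any learner that observes $n$ tuples from $\mu$, or $n$ complete behavior trajectories, and returns any policy $\hat\pi$, possibly with memory. On some problem in the family,*

$$\mathbb E[\mathrm{Dev}_6(\hat\pi)]\ge pV_{\max}/400 .$$

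*This holds even if deviations may only hand control to an optimal policy.*

With $p=1$, item 1 gives the assumptions used both for the linear result of Xie et al. and for PSPI, and yet the loss is constant. Varying $p$ shows that the dependence on $\sqrt{\varepsilon_{\mathcal F}}$ in Theorem 1 is necessary, up to horizon factors.

**Corollary 2 (Memory is necessary).** *Take $p=1$. There are two fixed states $s_0,z_-$ with the following property. For every learner that returns a stationary policy, there are a problem, a state $s\in\{s_0,z_-\}$ and an optimal policy $\pi^\star$ such that*

$$\|d_s^{\pi^\star}/\mu\|_\infty\le11\qquad\text{and}\qquad\mathbb E[V^\star(s)-V^{\hat\pi}(s)]\ge V_{\max}/400 .$$

*In contrast, a policy that remembers which of the two states it started from is optimal, without any data, whenever an optimal policy is covered from that state.*

In a linear MDP, the bound of Jin et al. [2021] tends to zero from every state at which $\pi^\star$ has bounded concentrability. Corollary 2 therefore separates linear MDPs from linear Bellman completeness statistically, with no misspecification in the latter.

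**Comparison with earlier lower bounds.** Hiding information in states that never repeat is a device of Foster et al. [2022]. The closest construction is that of Liu et al. [2026], who hide which of two actions leads to a safe continuation. They show that completeness for the optimality operator alone is insufficient even at $\tau=0$. Our class is also closed under all softmax policies, so the obstruction arises only when a later handover is allowed.

Under full coverage, non-stationary policies are known to save horizon factors over the last iterate of approximate value iteration [Scherrer and Lesner, 2012; Xi and Xie, 2026]. The gap in Corollary 2 applies to all algorithms and persists at every sample size.

*Proof sketch of Theorem 2.* A softmax policy sees only the difference between the features of two actions. It cannot see which action is the uncertain one.

We build two groups of states, $y_\pm$ and $z_\pm$, that give the same average value under every softmax policy. At $y_\pm$ the data support the action that looks better. At $z_\pm$ they support the one that looks worse. The learner cannot tell which earlier action may lead to $z_\pm$, so it arrives at $z_-$ with constant probability.

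If it takes the unsupported action there, it loses to a deviation at that moment in one environment. If it takes the supported action, it loses to a deviation at time zero in another environment that generates the same data. Appendix B.2 gives the details.

## 4 Practical Algorithm — Pessimistic Value Descent

Rule (4) requires a fixed point. We now replace it by a sequence of loss minimizations over $\mathcal F$. The algorithm starts from the largest possible value function and lowers it slowly wherever a Bellman-consistent critic of the current policy lies below it.

**Algorithm 1: Pessimistic Value Descent**

**Input:** disjoint batches $\mathcal D_1,\dots,\mathcal D_T$ of size $\lfloor n/T\rfloor$, and parameters $\eta,\beta,\kappa$.

1. Set $Q_1\equiv V_{\max}$.
2. For $t=1,\dots,T$:
   - Set $\pi_t(a|s)\propto\exp(\eta Q_t(s,a))$.
   - Let $\hat h_t(f)=|\mathcal D_t|^{-1}\sum_{s\in\mathcal D_t}\mathbb E_{a\sim\pi_t(\cdot|s)}(Q_t(s,a)-f(s,a))_+$.
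   - Compute $G_t=\max_{f\in\mathcal F}\{\hat h_t(f)-\kappa\,\mathcal E(f,\pi_t;\mathcal D_t)\}$ and a maximizer $f_t$.
   - With $h_t=(Q_t-f_t)_+$, set $Q_{t+1}=Q_t-\beta\,(h_t+h_t^2/V_{\max})$.
3. Output $\hat\pi=\pi_{\hat t}$, where $\hat t\in\arg\min_tG_t$.

The critic step is that of PSPI, with $f(s_0,\pi_t)$ replaced by the average of $\min\{f,Q_t\}$ over the states in the data. We count it as one oracle call. The output is a single stationary policy, represented by at most $T$ members of $\mathcal F$.

### 4.1 Analysis of Algorithm 1

**Theorem 3.** *Suppose Assumptions 1 and 2 hold for all stationary policies. Let $\Lambda\ge1$ satisfy $T:=\lceil20H\Lambda^2\log|\mathcal A|\rceil\le n$. Set $\iota'=\log(4n|\mathcal F|/\delta)$ and*

$$\varepsilon'=\frac{V_{\max}^2T\iota'}{n}+\varepsilon_{\mathcal F}+\varepsilon_{\mathcal F,\mathcal F},\qquad\beta=\frac\Lambda T,\qquad\eta=\frac1{4HV_{\max}\beta},\qquad\kappa=\frac{V_{\max}}{\Lambda\varepsilon'} .$$

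*With probability at least $1-\delta$, simultaneously for every $\rho$ and every stationary $\pi$,*

$$J_\rho(\pi)-J_\rho(\hat\pi)\le O\Big(H\sqrt{(1+\mathscr C)\Lambda\varepsilon'}+\big(H+\|\rho/\mu_{\mathcal S}\|_\infty\big)\frac{V_{\max}}\Lambda\Big),$$

*where $\mathscr C=\max_t\mathscr C(d_\rho^\pi;\mu,\mathcal F,\pi_t)$.*

**Corollary 3.** *If $\varepsilon_{\mathcal F}+\varepsilon_{\mathcal F,\mathcal F}=O(V_{\max}^2/n)$ and $\Lambda=(n/(H\iota'\log|\mathcal A|))^{1/5}\ge3$, then with probability at least $1-\delta$, for every $C$,*

$$\mathrm{Dev}_C(\hat\pi)\le O\Big(CHV_{\max}\big(H\iota'\log|\mathcal A|/n\big)^{1/5}\Big).$$

This follows by substituting $\Lambda$ into Theorem 3 and applying (2).

**Role of the quadratic term.** The linear programming approach to MDPs seeks the least function that satisfies the Bellman inequalities [de Farias and Van Roy, 2003]. Algorithm 1 descends toward such a function, but each critic $f_t$ is valid only for $\pi_t$. Lowering $Q_t$ changes the policy, which creates a second-order error. Discounting contracts the term $h_t^2$ more strongly than it contracts $h_t$, and the difference absorbs this error. Old critics never need to be refitted.

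*Proof sketch of Theorem 3.* Each update preserves the soft Bellman inequality, up to a term charged to the Bellman error of $f_t$. The soft value can fall by at most $2V_{\max}$ in total, so some round has small $G_t$. In that round no Bellman-consistent function lies far below $Q_t$, and this includes $Q^{\pi_t}$. Appendix C gives the details.

## 5 Conclusions

Pessimism at the initial state succeeds under weak assumptions because it commits to a plan. With completeness and realizability for softmax policies, no algorithm can dispense with this commitment. With the same assumptions for all stationary policies, Bellman's principle can be recovered for general function classes, using one stationary policy.

Two questions remain open. Our rates $n^{-1/4}$ and $n^{-1/5}$ are slower than the $n^{-1/2}$ rate for a fixed initial state, and we have not shown that they are optimal. Theorem 2 also assumes that the behavior policy is unknown. We do not know its analogue for trajectories with logged action probabilities.

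# Appendix

## A Estimating Bellman Errors

The following lemma is a standard estimate, in the form needed here; compare Xie et al. [2021, Appendix A].

**Lemma 1.** *Let $\Pi$ be a finite class that satisfies Assumption 2 and is independent of a sample $\mathcal D$ of size $m$. Let $\varepsilon_0=6V_{\max}^2\log(2|\mathcal F|^2|\Pi|/\delta)/m$. With probability at least $1-\delta$, for all $f\in\mathcal F$ and $\pi\in\Pi$,*

$$\begin{aligned}\|\hat g_{f,\pi}-\mathcal T^\pi f\|_{2,\mu}^2&\le3\varepsilon_{\mathcal F,\mathcal F}+4\varepsilon_0,\\ \mathcal E(f,\pi;\mathcal D)&\le\tfrac32\|f-\mathcal T^\pi f\|_{2,\mu}^2+2\varepsilon_0,\\ \|f-\mathcal T^\pi f\|_{2,\mu}^2&\le2\mathcal E(f,\pi;\mathcal D)+3\varepsilon_{\mathcal F,\mathcal F}+4\varepsilon_0 .\end{aligned}$$

*Proof.* Fix $f,g,\pi$. Let $y=r+\gamma f(s',\pi)$ and $Z=(g-y)^2-(\mathcal T^\pi f-y)^2$. Then $|Z|\le V_{\max}^2$, $\mathbb EZ=\|g-\mathcal T^\pi f\|_{2,\mu}^2$ and $\mathbb EZ^2\le4V_{\max}^2\mathbb EZ$.

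By Bernstein's inequality, AM-GM and a union bound, the sample mean $\hat Z(g)$ satisfies $|\hat Z(g)-\mathbb EZ|\le\frac12\mathbb EZ+\varepsilon_0$ for all $f,g,\pi$. Assumption 2 then gives

$$-\varepsilon_0\le\min_g\hat Z(g)\le\tfrac32\varepsilon_{\mathcal F,\mathcal F}+\varepsilon_0 .$$

The three claims follow because $\hat g_{f,\pi}$ minimizes $\hat Z$ and $\mathcal E=\hat Z(f)-\min_g\hat Z(g)$. ∎

We use three more facts. First, Bernstein's inequality shows that the mean $\hat X$ of $m$ independent copies of $X\in[0,V_{\max}]$ satisfies, with probability at least $1-\delta$,

$$|\hat X-\mathbb EX|\le\tfrac12\mathbb EX+2V_{\max}\log(2/\delta)/m.\tag{5}$$

Second, Assumption 1 and $Q^\pi=\mathcal T^\pi Q^\pi$ give $\|f_\pi-\mathcal T^\pi f_\pi\|_\infty^2\le4\varepsilon_{\mathcal F}$.

Third, let $\bar\gamma=(1+\gamma)/2$. For every random variable $X$ and number $\omega$,

$$(\gamma\,\mathbb EX+\omega)^2\le\gamma\bar\gamma\,\mathbb EX^2+2H\omega^2.\tag{6}$$

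This follows from Jensen's inequality and $(a+b)^2\le a^2/q+b^2/(1-q)$ with $q=\gamma/\bar\gamma$, since $1-q\ge1/(2H)$. The case $\gamma=0$ is immediate.

## B Detailed Proofs in Section 3

### B.1 Proof of Theorem 1

Lemmas 2–4 hold for every $\lambda\in\Delta(\mathcal F)$ and do not involve the data. Define

$$W_s(x,a)=\mathbb E_{f\sim\lambda}\big(x-f(s,a)\big)_+^2,\qquad\xi=\frac{\alpha V_{\max}^2}{M}\Big(2+H\log\big(1+|\mathcal A|(M+1)\big)\Big).$$

**Lemma 2.** *For each $s$ there is a random variable $\Delta_{\mathbf f}(s)\ge0$ with $\mathbb E_{\mathbf f}\Delta_{\mathbf f}(s)\le\xi$ such that*

$$\alpha\bar\gamma\,W_s\big(x_{\mathbf f}(s),a_{\mathbf f}(s)\big)\le x_{\mathbf f}(s)-\ell_{\mathbf f}(s)+\Delta_{\mathbf f}(s).$$

*Proof.* Let $\hat W_s(x,a)$ be the average of $(x-f_j(s,a))_+^2$ over the ensemble, and set $\Delta_{\mathbf f}(s)=\alpha\max_{x,a}(\bar\gamma W_s-\hat W_s)_+$. At the maximizer in (3) we have $\alpha\hat W_s=x_{\mathbf f}-\ell_{\mathbf f}$, which gives the displayed inequality.

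It remains to bound the expectation. For $Z\in[0,1]$ and $k=1-\gamma$,

$$\mathbb Ee^{-kZ}\le1-(k-k^2/2)\,\mathbb EZ\le e^{-k\bar\gamma\,\mathbb EZ}.$$

Hence $\mathbb E\exp\big(kM(\bar\gamma W_s-\hat W_s)/V_{\max}^2\big)\le1$ for each fixed $(x,a)$. Restrict $x$ to the $M+1$ multiples of $V_{\max}/M$. By Jensen's inequality, the expected maximum of $(\bar\gamma W_s-\hat W_s)_+$ over this grid and all actions is at most $HV_{\max}^2\log(1+|\mathcal A|(M+1))/M$.

Rounding a general $x$ down to the grid lowers $W_s$ by at most $2V_{\max}^2/M$ and does not increase $\hat W_s$. This proves the claim. ∎

**Lemma 3.** *For each $s$, with $f\sim\lambda$ independent of $\mathbf f$,*

$$\mathbb E_{f,\mathbf f}\big(\ell_{\mathbf f}(s)-f(s,a_{\mathbf f}(s))\big)_+\le\frac1{2\alpha}+\xi .$$

*Proof.* Fix $\mathbf f$, omit the arguments, and let $y=x_{\mathbf f}-\ell_{\mathbf f}+\Delta_{\mathbf f}\ge0$. If $y>0$, then

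$$(\ell_{\mathbf f}-f)_+\le(x_{\mathbf f}-f-y)_++\Delta_{\mathbf f}\le\frac{(x_{\mathbf f}-f)_+^2}{4y}+\Delta_{\mathbf f}.$$

By Lemma 2, the last fraction has mean at most $1/(4\alpha\bar\gamma)\le1/(2\alpha)$ over $f$. If $y=0$, Lemma 2 gives $(x_{\mathbf f}-f)_+=0$ almost surely, and the same bound holds. Now average over $\mathbf f$. ∎

**Lemma 4.** *Let $U=\mathbb E_{\mathbf f}\ell_{\mathbf f}$ and $e_f=\mathcal T^{\pi_\lambda}f-f$. For every $(s,a)$,*

$$R(s,a)+\gamma(PU)(s,a)-U(s)\le\xi+2\alpha H\,\mathbb E_{f\sim\lambda}\,e_f(s,a)^2 .$$

*Proof.* Let $s'\sim P(\cdot|s,a)$ and set $x=R(s,a)+\gamma\,\mathbb E_{s',\mathbf f}\,x_{\mathbf f}(s')\in[0,V_{\max}]$. Using the fixed pair $(x,a)$ in (3) and averaging over ensembles gives

$$U(s)\ge x-\alpha W_s(x,a).$$

By the definition of $\pi_\lambda$, every $f$ satisfies

$$x-f(s,a)=\gamma\,\mathbb E_{s',\mathbf f}\big[x_{\mathbf f}(s')-f(s',a_{\mathbf f}(s'))\big]+e_f(s,a).$$

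Take positive parts, apply (6), average over $f\sim\lambda$, and use Lemma 2 at $s'$. This gives

$$\alpha W_s(x,a)\le\gamma\,\mathbb E_{s',\mathbf f}\big[x_{\mathbf f}(s')-\ell_{\mathbf f}(s')\big]+\gamma\xi+2\alpha H\,\mathbb E_{f\sim\lambda}\,e_f(s,a)^2 .$$

Substituting into the lower bound on $U(s)$ cancels the terms in $x_{\mathbf f}$ and proves the lemma. ∎

*Proof of Theorem 1.* We may assume $n\ge\iota$ and $\varepsilon\le V_{\max}^2$, since otherwise the bound is trivial. Then $M\le2\sqrt{n/\iota}$ and $\xi\le4\alpha H\varepsilon=4/\alpha$.

**Concentration.** Each of the following three events has probability at least $1-\delta/3$.

(a) Apply Lemma 1 to the at most $|\mathcal F|^M$ policies $\pi_{\mathbf f}$. Here $\varepsilon_0=O(V_{\max}^2M\iota/n)=O(\varepsilon)$. Since $\mathcal T^{\pi_\lambda}f=\mathbb E_{\mathbf f}\mathcal T^{\pi_{\mathbf f}}f$, Jensen's inequality gives, for all $\lambda$ and $f$,

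$$\|\mathbb E_{\mathbf f}\hat g_{f,\pi_{\mathbf f}}-\mathcal T^{\pi_\lambda}f\|_{2,\mu}^2=O(\varepsilon).$$

(b) By Hoeffding's inequality, the empirical mean of every product $(f-g)(f-g')$ with $f,g,g'\in\mathcal F$ is within $3V_{\max}^2\sqrt{\iota/n}$ of its expectation. By bilinearity, $\|f-\bar g\|_{2,\mathcal D}^2$ and $\|f-\bar g\|_{2,\mu}^2$ differ by $O(\varepsilon)$ for every $\bar g$ in the convex hull of $\mathcal F$.

(c) Let $h_\lambda(f)$ be defined like $\hat h_\lambda(f)$, with $s\sim\mu_{\mathcal S}$. Apply (5) to each pair $(\mathbf f,f)$ and average over $\mathbf f$. For all $\lambda$ and $f$,

$$h_\lambda(f)\le2\hat h_\lambda(f)+O(V_{\max}M\iota/n)\le2\hat h_\lambda(f)+O(1/\alpha).$$

The last step uses $\varepsilon/V_{\max}\le\sqrt\varepsilon\le1/\alpha$.

Write $B_\lambda(f)=\|f-\mathcal T^{\pi_\lambda}f\|_{2,\mu}^2$. Events (a) and (b) imply, uniformly in $\lambda$ and $f$,

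$$\hat B_\lambda(f)\le2B_\lambda(f)+O(\varepsilon),\qquad B_\lambda(f)\le2\hat B_\lambda(f)+O(\varepsilon).$$

**The fixed point.** Let $\lambda$ solve (4). The score of $f_{\hat\pi}$ is at most the average score under $\lambda$, so

$$\hat h_\lambda(f_{\hat\pi})+\kappa\,\mathbb E_{f\sim\lambda}\hat B_\lambda(f)\le\mathbb E_{f\sim\lambda}\hat h_\lambda(f)+\kappa\hat B_\lambda(f_{\hat\pi}).$$

The first term on the right is $O(1/\alpha)$ by Lemma 3. The second is $O(\kappa\varepsilon)=O(1/\alpha)$, because $B_\lambda(f_{\hat\pi})\le4\varepsilon_{\mathcal F}$. Both terms on the left are nonnegative. Therefore

$$h_\lambda(f_{\hat\pi})=O(1/\alpha),\qquad\mathbb E_{f\sim\lambda}B_\lambda(f)=O(\varepsilon).$$

**Regret.** Fix $\rho$ and $\pi$. By (1) and Lemma 4,

$$J_\rho(\pi)-\mathbb E_\rho U\le H\xi+O(\alpha H^2\varepsilon)\,\mathscr C(d^\pi_\rho;\mu,\mathcal F,\hat\pi).$$

By Assumption 1, Jensen's inequality and a change of measure,

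$$\mathbb E_\rho U-J_\rho(\hat\pi)\le\mathbb E_\rho\big(U(s)-f_{\hat\pi}(s,\hat\pi)\big)_++\sqrt{\varepsilon_{\mathcal F}}\le\|\rho/\mu_{\mathcal S}\|_\infty\,h_\lambda(f_{\hat\pi})+\sqrt{\varepsilon_{\mathcal F}} .$$

Adding these inequalities and using $1/\alpha=\alpha H\varepsilon=\sqrt{H\varepsilon}$ gives the first claim. The bracket in that claim is at most $3H\|d^\pi_\rho/\mu\|_\infty$, so (2) gives the second. ∎

### B.2 Proof of Theorem 2 and Corollary 2

**Construction.** Let $N=50(n+1)^2$. The states are $s_0$, the integers $i\in[N]$, four states $y_\pm,z_\pm$, and two absorbing states, good and bad. The reward is $R_{\max}$ at good and zero elsewhere. The actions are $1$ and $2$.

A problem is specified by an action $b\in\{1,2\}$, a bit $\theta\in\{0,1\}$, and a set of *traps* in $[N]$. Below, "move to $y$" or "move to $z$" includes a uniformly random choice of sign.

- At $s_0$, action 1 moves to a uniform $i\in[N]$. Action 2 moves to $z$ with probability $p/2$, and otherwise to bad.
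- At $i$, either action moves to $y$ with probability $p$, and otherwise to bad. The one exception is the action other than $b$ at a trap, which moves to $z$ in place of $y$.
- At $y_\pm$ and $z_\pm$, the next state is good with probability $q+\frac25\theta u$, and otherwise bad. The values $(q,u)$ are in the table.

| State | Action 1 | Action 2 |
|---|---|---|
| $y_\pm$ | $(3/5,\ 0)$ | $(2/5,\ \pm1)$ |
| $z_\pm$ | $(2/5,\ 0)$ | $(3/5,\ \pm1)$ |

Six features are the indicators of $(s_0,1)$, $(s_0,2)$, $[N]\times\{1\}$, $[N]\times\{2\}$, good and bad. The other three equal $(1,q,u)$ at $y_\pm,z_\pm$ and vanish elsewhere. After rescaling, $\|\phi\|_2\le1$, and all members of $\mathcal F_\phi$ have weights of norm $O(V_{\max})$.

The behavior policy is uniform at $s_0$ and plays action 1 at $y_\pm,z_\pm$. It plays $b$ with probability 1 at traps, and with probability $1/3$ at the other states of $[N]$. The behavior policy and all comparators act uniformly at the absorbing states. Let $\mu$ be the behavior occupancy from $s_0$, which gives item 3.

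**Closure.** Let $f=\phi^\top w\in\mathcal F_\phi$. Backups preserve the range $[0,V_{\max}]$. They are linear in $\phi$ at $s_0$ and at the absorbing states, because of the indicator features. At $y_\pm,z_\pm$ they are affine in $(q,u)$.

It remains to show that the backup is constant on $[N]\times\{1,2\}$. For this it suffices that $f(\cdot,\pi)$ has the same average over $y_\pm$ as over $z_\pm$.

Let $\bar\phi(s)$ be the midpoint of the two feature vectors at $s$, and let $D(s)=\phi(s,2)-\phi(s,1)$. For the softmax policy with parameter $w'$,

$$f(s,\pi)=w^\top\bar\phi(s)+\tfrac12\tanh\!\big(w'^\top D(s)/2\big)\,w^\top D(s).$$

Similarly, $\max_af(s,a)=w^\top\bar\phi(s)+\frac12|w^\top D(s)|$. In both expressions the second term is even in $D(s)$. The table gives $\bar\phi(y_\pm)=\bar\phi(z_\pm)$ and $D(y_\pm)=-D(z_\mp)$, so the averages agree.

This proves closure. The set $\mathcal F_\phi$ is topologically closed, so it also contains the fixed points of these operators. Item 1 follows.

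Now let $\pi$ be any stationary policy. Its backup in the MDP without traps belongs to $\mathcal F_\phi$, and agrees with the true backup on the support of $\mu$. Thus $\varepsilon_{\mathcal F,\mathcal F}=0$. Also $0\le Q^\pi\le pV_{\max}$ on $[N]$, and replacing these values by zero gives a member of $\mathcal F_\phi$. Item 2 follows.

**What the learner can infer.** A tuple from $\mu$ can be simulated from a behavior trajectory by stopping at an independent geometric time. We may therefore assume that the learner sees trajectories.

Draw $b$ uniformly, and make each $i$ a trap independently with probability $1/4$. Consider the $n$ data trajectories and one evaluation trajectory of $\hat\pi$. Draw in advance the index in $[N]$ that each would visit. These $n+1$ indices are distinct with probability at least $0.99$.

Condition on distinct indices. At an index visited in the data, the behavior action equals $b$ with probability $\frac14+\frac34\cdot\frac13=\frac12$, independently across trajectories. The subsequent transition law does not depend on that action or on whether the index is a trap. Hence the data are independent of $b$ and of whether the evaluation index is a trap.

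If the learner plays $a_0=1$, it therefore reaches $z_-$ with probability $\frac12\cdot\frac14\cdot\frac p2=\frac p{16}$. Define the following events for the evaluation trajectory:

$$E_0=\{a_0=2\},\qquad E_k=\{a_0=1,\ s_2=z_-,\ a_2=k\}\quad(k=1,2).$$

Removing the conditioning, we obtain

$$p\Pr(E_0)+\Pr(E_1)+\Pr(E_2)\ge0.99\,p/16 .\tag{7}$$

These probabilities do not depend on $\theta$. Indeed, $\theta$ affects only transitions after action 2 at $y_\pm,z_\pm$. Such transitions never appear in the data, and in the evaluation trajectory they occur only after the three events are determined.

**The case $\theta=0$.** Here $V^\star(y_\pm)=V^\star(z_\pm)=\frac35\gamma V_{\max}$. Since $\gamma\ge3/4$,

$$Q^\star(s_0,1)-Q^\star(s_0,2)=\tfrac35p\gamma^2V_{\max}(\gamma-\tfrac12)\ge\tfrac15p\gamma^3V_{\max}.$$

An optimal policy $\pi^\star$ plays 1 at $s_0$, $b$ on $[N]$, 1 at $y_\pm$ and 2 at $z_\pm$. It never reaches $z_\pm$ from $s_0$. Each of its trajectories is at least $\frac12\cdot\frac13$ times as likely under the behavior policy. Thus the deviation $(0,\pi^\star)$ is 6-covered.

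The gain of this deviation is $\mathbb E_{\hat\pi}\sum_t\gamma^t(V^\star(s_t)-Q^\star(s_t,a_t))$. Every term is nonnegative, and action 1 at $z_-$ has gap $\gamma V_{\max}/5$. The expected gain is therefore at least

$$\tfrac15\gamma^3V_{\max}\big(p\Pr(E_0)+\Pr(E_1)\big).$$

**The case $\theta=1$.** At $z_-$, action 1 now succeeds with probability $2/5$ and action 2 with probability $1/5$. Let $\tau=2$ on the event $\{a_0=1,s_2=z_-\}$ and $\tau=\infty$ otherwise, and hand control to an optimal policy.

This deviation plays $(z_-,1)$ at time 2 with probability at most $p/2$. The behavior policy plays that pair at time 1 with probability $p/8$, and has the same continuation. Thus the deviation is 4-covered. Its expected gain is

$$\tfrac15\gamma^3V_{\max}\Pr(E_2).$$

**Conclusion.** Average over the two values of $\theta$ and apply (7). The average of $\mathbb E[\mathrm{Dev}_6(\hat\pi)]$ over the family is at least

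$$\frac12\cdot\frac{\gamma^3V_{\max}}5\cdot\frac{0.99\,p}{16}\ge\frac{pV_{\max}}{400}.$$

Some problem attains this value, which proves Theorem 2.

For Corollary 2, let $p=1$ and let $\hat\pi$ be stationary. When $\theta=0$, the gain above is the regret from $s_0$. When $\theta=1$, it is at most the regret from $z_-$, and $d_{z_-}^{\pi^\star}\le(8/\gamma)\mu\le11\mu$. This gives the lower bound.

For the last claim, an optimal policy is covered from $s_0$ only if $\theta=0$, and from $z_-$ only if $\theta=1$. In the other two cases every optimal policy uses an unsupported action. So it suffices to play action 1 when started at $z_-$. When started at $s_0$, it suffices to play 1 at $s_0$, any action on $[N]$, 1 at $y_\pm$ and 2 at $z_\pm$. ∎

## C Detailed Proofs in Section 4

Define

$$U_t(s)=\eta^{-1}\log\sum_ae^{\eta Q_t(s,a)},\qquad c=\eta^{-1}\log|\mathcal A|,\qquad\psi_t=\beta(h_t+h_t^2/V_{\max}).$$

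The parameter choices give $c\le V_{\max}/\Lambda$ and $\beta\le1/(13H)$. Since $\psi_t\le2\beta h_t\le h_t$, every $Q_t$ takes values in $[0,V_{\max}]$. The standard properties of log-sum-exp give

$$0\le\max_aQ_t(s,a)\le U_t(s)\le Q_t(s,\pi_t)+c\le2V_{\max}.\tag{8}$$

**Lemma 5.** *For every $s$ and $t$,*

$$U_t(s)-U_{t+1}(s)\ge\beta\,\mathbb E_{a\sim\pi_t(\cdot|s)}\big[h_t+\bar\gamma h_t^2/V_{\max}\big].$$

*Proof.* Use $-\log x\ge1-x$, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. These give

$$U_t-U_{t+1}=-\eta^{-1}\log\mathbb E_{\pi_t}e^{-\eta\psi_t}\ge\mathbb E_{\pi_t}[\psi_t-\eta\psi_t^2/2].$$

The choice of $\eta$ gives $\eta\psi_t^2/2\le2\eta\beta^2h_t^2=\beta(1-\bar\gamma)h_t^2/V_{\max}$. ∎

**Lemma 6.** *Let $e_t=\mathcal T^{\pi_t}f_t-f_t$ and $S=\beta\sum_{t=1}^Te_t^2$. For all $t\le T$, at every state-action pair,*

$$R+\gamma PU_t-U_t\le c+\sqrt S+2HS/V_{\max}.$$

*Proof.* Let $v_t=R+\gamma PU_t-Q_t-c$. By (8), it suffices to prove $v_t\le\sqrt S+2HS/V_{\max}$. Note that $v_1\le0$ and $v_t\ge-2V_{\max}$.

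The definitions give

$$Q_t-f_t=\gamma P[U_t-f_t(\cdot,\pi_t)]-c+e_t-v_t .$$

Let $\omega_t=(e_t-v_t)_+$. By (8), $h_t\le\gamma P[h_t(\cdot,\pi_t)]+\omega_t$. Apply (6) to bound $h_t^2$, and then apply Lemma 5 at the next state:

$$\psi_t\le\gamma P(U_t-U_{t+1})+\beta\omega_t+2\beta H\omega_t^2/V_{\max}.$$

Since $v_{t+1}=v_t+\psi_t-\gamma P(U_t-U_{t+1})$, we obtain $v_{t+1}\le\Psi_t(v_t)$, where

$$\Psi_t(z)=z+\beta(e_t-z)_++2\beta H(e_t-z)_+^2/V_{\max}.$$

For $z\ge-2V_{\max}$ we have $e_t-z\le3V_{\max}$. On this range the slope of $\Psi_t$ is at least $1-\beta-12\beta H\ge0$.

Define nonnegative sequences by $u_1=w_1=0$ and

$$u_{t+1}=u_t+\beta(e_t-u_t)_+,\qquad w_{t+1}=w_t+2\beta He_t^2/V_{\max}.$$

If $v_t\le u_t+w_t$, monotonicity gives $v_{t+1}\le\Psi_t(u_t+w_t)\le u_{t+1}+w_{t+1}$. By induction, $v_t\le u_t+w_t$ for all $t$. Finally,

$$u_{t+1}^2-u_t^2\le\beta(e_t-u_t)_+(e_t+u_t)\le\beta e_t^2 .$$

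Hence $u_t\le\sqrt S$, while $w_t\le2HS/V_{\max}$. ∎

*Proof of Theorem 3.* We may assume $\Lambda\varepsilon'\le V_{\max}^2$, since otherwise the bound is trivial. Let $\bar h_t(f)$ be defined like $\hat h_t(f)$, with $s\sim\mu_{\mathcal S}$, and write $\mathcal E_t=\mathcal E(f_t,\pi_t;\mathcal D_t)$.

**Concentration.** Both $Q_t$ and $\pi_t$ are independent of $\mathcal D_t$. Apply Lemma 1 and (5) conditionally on the earlier batches, and take a union bound. With probability at least $1-\delta$, for all $t$ and $f$,

$$\mathcal E(f_{\pi_t},\pi_t;\mathcal D_t)=O(\varepsilon'),\qquad\|e_t\|_{2,\mu}^2\le2\mathcal E_t+O(\varepsilon'),$$

$$|\hat h_t(f)-\bar h_t(f)|\le\tfrac12\bar h_t(f)+O(V_{\max}/\Lambda).$$

The last bound uses $\varepsilon'/V_{\max}\le V_{\max}/\Lambda$.

**Total descent.** Lemma 5 and (8) give $\beta\sum_t\bar h_t(f_t)\le2V_{\max}$. Since $\beta T=\Lambda$,

$$\frac1T\sum_t(G_t+\kappa\mathcal E_t)=\frac1T\sum_t\hat h_t(f_t)=O(V_{\max}/\Lambda).\tag{9}$$

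Using $f_{\pi_t}$ as a candidate in the critic step, and $\kappa\varepsilon'=V_{\max}/\Lambda$, gives

$$G_t\ge\hat h_t(f_{\pi_t})-O(V_{\max}/\Lambda).\tag{10}$$

Because $\mathcal E_t\ge0$, (9) implies $G_{\hat t}\le O(V_{\max}/\Lambda)$. By (10), it follows that $\bar h_{\hat t}(f_{\hat\pi})=O(V_{\max}/\Lambda)$.

Inequality (10) also shows that $G_t\ge-O(V_{\max}/\Lambda)$ for all $t$. Substituting into (9) gives $T^{-1}\sum_t\mathcal E_t=O(\varepsilon')$, and hence $\mathbb E_\mu S=O(\Lambda\varepsilon')$.

**Regret.** Fix $\rho$ and $\pi$, and let $\bar S=\mathbb E_{d_\rho^\pi}S$. Then $\bar S\le\mathscr C\,\mathbb E_\mu S=O(\mathscr C\Lambda\varepsilon')$.

If $H\sqrt{\bar S}>V_{\max}$, the claimed bound is trivial. Otherwise, (1), Lemma 6 and Jensen's inequality give

$$J_\rho(\pi)-\mathbb E_\rho U_{\hat t}\le Hc+H\sqrt{\bar S}+2H^2\bar S/V_{\max}\le Hc+3H\sqrt{\bar S}.$$

By (8) and Assumption 1,

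$$\mathbb E_\rho U_{\hat t}-J_\rho(\hat\pi)\le c+\|\rho/\mu_{\mathcal S}\|_\infty\,\bar h_{\hat t}(f_{\hat\pi})+\sqrt{\varepsilon_{\mathcal F}} .$$

Adding the last two inequalities and using $c\le V_{\max}/\Lambda$ completes the proof. ∎
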